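# Exact Local Koopman Bounds and Minimax Risk for Multitask Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman-based bounds control the Rademacher complexity of a multi-output network with a Sobolev terminal map by $\sqrt{\operatorname{Tr}(\mathbf M)/n}$ times a product of layerwise operator norms, where $\mathbf M$ couples the tasks. We determine the *local* Rademacher complexity of these classes, including its leading constant. The leading term contains no weight norm, no activation Koopman norm and no restriction constant. The layers enter only through an integral of a positive power of the Jacobian determinant, and the tasks only through a fractional trace $\operatorname{Tr}(\mathbf M^\theta)$. The formula is exact for invertible and injective networks with bi-Lipschitz activations, and it remains an upper bound for rank-deficient weights and ReLU activations. We also prove finite-sample estimates for arbitrary samples. Finally, we compute the asymptotic minimax excess risk with its exact constant, and attain it with an estimator that does not know the input distribution.

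## 1 Introduction

A deep network can be written as a product of composition (Koopman) operators applied to a terminal map. Hashimoto et al. (2024) used this factorization to bound the complexity of networks with full-rank weights. Mohammadigohari et al. (2026, Theorems 1 and 2) extended the analysis to vector-valued Sobolev reproducing kernel Hilbert spaces (RKHSs). For invertible layers of width $d$, a common Sobolev order $s>d/2$ and terminal maps of norm at most $B$, their main theorem gives

$$
\widehat{\mathfrak R}_n^m(\mathcal F_{\rm inv})\le B\Lambda\sqrt{\frac{\kappa\operatorname{Tr}(\mathbf M)}{n}},\qquad
\Lambda:=\sup_{(\mathbf W_l)}\prod_{l=1}^L\frac{\max\{1,\|\mathbf W_l\|^s\}}{|\det \mathbf W_l|^{1/2}}\prod_{l=1}^{L-1}\|\mathcal K_{\sigma_l}\|. \tag{1}
$$

This bound concerns the whole class, so it yields excess-risk guarantees of order $n^{-1/2}$. It also leaves open which factors of $\Lambda$ affect the difficulty of learning.

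**A local perspective.** Excess risk is governed by the part of the class within a small distance $r$ of the target. The proof of (1) places the class in a Sobolev ball of radius $B\Lambda$, and that ball can be localized by standard methods. This improves the rate but retains $\Lambda$. We instead analyze all singular values of the end-to-end Koopman operator, uniformly over the network parameters.

**Overview of results.** Let $\varphi$ be the feature map computed by the layers, $J_\varphi$ its Jacobian determinant and $p$ the input density. For invertible networks, put $\theta=d/(2s)$. We show that the local complexity at radius $r$ is asymptotic to an explicit constant times

$$
r^{1-\theta}B^\theta\left(\frac{\operatorname{Tr}(\mathbf M^\theta)}{n}\,\sup_\varphi\int p^\theta J_\varphi^{1-\theta}\right)^{1/2}.
$$

Layer by layer, the largest singular value $\|\mathbf W_l\|$ in (1) is replaced by the geometric mean $|\det\mathbf W_l|^{1/d}$. The gain in the leading constant can be exponential in the depth.

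**Our contributions.**

- **Finite-sample local bounds.** Theorem 1 gives two-sided estimates for every sample and radius. Corollary 1 makes the upper estimate explicit for invertible networks.
- **Exact local complexity.** Theorem 2 identifies the leading constant for invertible and injective networks. Its upper bound needs neither full rank nor smooth activations.
- **Exact minimax risk.** Theorem 3 shows that the same quantity determines the best excess risk attainable by any learning algorithm.

## 2 Related Works

**Operator-theoretic approaches.** The closest results are those of Hashimoto et al. (2024) and Mohammadigohari et al. (2026). Hashimoto et al. (2025) use Koopman operators on $L^2$ and cover nonsmooth activations. Their bound concerns a smoothed network, and its constant diverges as the smoothing is removed. Hashimoto & Iwata (2026) treat physics-informed networks. These works give global upper bounds.

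**Local complexities and compositional classes.** Localization is developed by Bartlett et al. (2005). Mendelson (2002) determines the local complexity of one RKHS ball up to constants, and Yousefi et al. (2018) treat multitask kernel classes. Covering a family of kernels is an idea from kernel learning (Srebro & Ben-David, 2006; Ying & Campbell, 2010). Fast rates for compositions are known up to constants or logarithms (Schmidt-Hieber, 2020; Jacot et al., 2024). The exponent of $n$ below is therefore the classical one. Our contribution is the exact dependence on the network class and the task matrix.

**Spectral asymptotics and exact risks.** Weyl laws for a single integral operator are known (Widom, 1963), including on Lipschitz surfaces (see Rozenblum & Tashchiyan, 2022). We need such a law uniformly over a family of nonsmooth maps. We prove it using the variational description of leverage scores and the rescaled test functions of Pauwels et al. (2018). The minimax constant for one ellipsoid and the optimal spectral filter are due to Pinsker (1980). The use of the van Trees inequality for the lower bound follows Belitser & Levit (1995). A network class is an infinite union of ellipsoids with different axes, so Pinsker's theorem does not apply to it directly.

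## 3 Preliminaries

Section 3.1 fixes notation, Section 3.2 defines the local complexity, and Section 3.3 describes the network classes.

### 3.1 Notations

Inputs lie in $\mathcal X=\{x\in\mathbb R^d:|x|\le R\}$, features in $\mathbb R^q$ with $q\ge d$, and outputs in $\mathbb R^m$. Fix $s>q/2$ and set

$$
\nu:=s-\frac q2,\qquad \theta:=\frac{d}{2\nu+d}\in(0,1).
$$

Let $\rho(d\omega)=(2\pi)^{-q}(1+|\omega|^2)^{-s}d\omega$ and $\kappa=\rho(\mathbb R^q)$. The kernel of $H^s(\mathbb R^q)$ is $k(z,z')=\int e^{i\omega\cdot(z-z')}d\rho(\omega)$, and $k_z:=k(\cdot,z)$. The task matrix $\mathbf M\succ0$ has eigenvalues $\mu_1,\dots,\mu_m$. The vector-valued RKHS $\mathcal H$ of $k\mathbf M$ has norm

$$
\|g\|^2=(2\pi)^{-q}\int(1+|\omega|^2)^s\,\widehat g(\omega)^*\mathbf M^{-1}\widehat g(\omega)\,d\omega .
$$

The effective dimension of a positive trace-class operator $S$ is $\mathcal N(S,t):=\operatorname{Tr}\big(S(S+t)^{-1}\big)$ for $t>0$.

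### 3.2 Local vector-valued Rademacher complexity

Let $P_n$ be the empirical measure of $x_1,\dots,x_n\in\mathcal X$, and let $\|\cdot\|_n$ be the $L^2(P_n)$ norm. For independent uniform $\boldsymbol\sigma_i\in\{\pm1\}^m$, put

$$
\widehat{\mathfrak R}_n^m(\mathcal F):=\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F}\frac1n\Big|\sum_{i=1}^n\langle\boldsymbol\sigma_i,f(x_i)\rangle\Big|.
$$

The empty class has complexity zero.

**Definition 1** (local complexity). *With $u$ ranging over all functions $\mathcal X\to\mathbb R^m$,*

$$
\widehat{\mathfrak R}_n^m(\mathcal F;r):=\sup_u\widehat{\mathfrak R}_n^m\big(\{f-u:f\in\mathcal F,\ \|f-u\|_n\le r\}\big).
$$

Our upper bounds thus hold around every target. Our lower bounds already hold at $u=0$.

### 3.3 Koopman representation of deep networks

A network is $f=\mathcal K_\varphi g=g\circ\varphi$, where

$$
\varphi=\mathbf b_L\circ\mathbf W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ\mathbf b_1\circ\mathbf W_1:\mathbb R^d\to\mathbb R^q
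$$

and the $\mathbf b_l$ are translations. For a nonempty set $\Phi$ of feature maps and $B>0$, define

$$
\mathcal F:=\{g\circ\varphi:\|g\|\le B,\ \varphi\in\Phi\}.
$$

Translations are isometries of $\mathcal H$, so we normalize $\varphi(0)=0$. Every $f\in\mathcal F$ satisfies $|f|\le\bar B:=B\sqrt{\kappa\|\mathbf M\|}$. The classes $\mathcal F_{\rm inv}$ and $\mathcal F_{\rm inj}$ of Mohammadigohari et al. (2026) impose $\|\mathbf W_l\|\le C$ and $\det(\mathbf W_l^\top\mathbf W_l)^{1/2}\ge D$, on square and on tall matrices respectively.

For a probability measure $P$ on $\mathcal X$, regard $\mathcal K_\varphi$ as a map $\mathcal H\to L^2(P;\mathbb R^m)$ and put $\mathbf T_{\varphi,P}:=\mathcal K_\varphi^*\mathcal K_\varphi$. Diagonalizing $\mathbf M$ gives the unitary equivalence

$$
\mathbf T_{\varphi,P}\cong\bigoplus_{a=1}^m\mu_aT_{\varphi,P},\qquad T_{\varphi,P}:=\int k_{\varphi(x)}\otimes k_{\varphi(x)}\,dP(x). \tag{2}
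$$

We compare feature maps through

$$
\operatorname{dist}(\varphi,\varphi'):=\sup_{\|g\|\le B}\ \sup_{x\in\mathcal X}|g(\varphi(x))-g(\varphi'(x))|.
$$

Let $\Phi_\varepsilon\subset\Phi$ be a smallest $\varepsilon$-net, and put $\mathcal E(\varepsilon):=\log(2|\Phi_\varepsilon|)$.

**Assumption 1.** *The maps in $\Phi$ are $\Gamma$-Lipschitz for a common $\Gamma$, their Jacobian matrices $\nabla\varphi$ form a relatively compact subset of $L^1_{\rm loc}(\mathbb R^d)$, and $\mathcal E(\varepsilon)=o(\varepsilon^{-2\theta})$ as $\varepsilon\to0$.*

**Assumption 2.** *There is $\gamma>0$ with $|\varphi(x)-\varphi(y)|\ge\gamma|x-y|$ for all $\varphi\in\Phi$ and $x,y\in\mathbb R^d$.*

Assumption 2 holds for $\mathcal F_{\rm inv}$ and $\mathcal F_{\rm inj}$ with bi-Lipschitz activations, since their constraints bound the smallest singular values from below. The next result verifies Assumption 1.

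**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) The architecture and activations are fixed, $\|\mathbf W_l\|\le C$, and the biases are arbitrary. The activations act coordinatewise by Lipschitz functions whose derivatives have finite total variation.*

*(b) The architecture and activations are fixed, $\|\mathbf W_l\|\le C$, and the biases are bounded. The activations are arbitrary Lipschitz $C^1$ maps.*

*(c) We have $\nu>1$, the maps are uniformly Lipschitz, and $\sup_\varphi\|\mathcal K_\varphi\|_{H^{s''}(\mathbb R^q)\to H^{s'}(\mathbb R^d)}<\infty$ for some $s'>\nu+d/2$ and some $s''$. Depth, hidden widths and activations may vary freely within $\Phi$.*

*In (a) and (b) one may take $\Gamma=\max\{1,C\}^L\prod_l\max\{1,\operatorname{Lip}\sigma_l\}$. If $n_{\rm par}$ is the number of parameters, then*

$$
\mathcal E(\varepsilon)\le c\,n_{\rm par}\log(2+n_{\rm par}\Gamma\bar B/\varepsilon). \tag{3}
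$$

*Here $c$ depends only on $s,q,R$ and on the variation bound in (a), or the bounds on the biases and on $|\sigma_l(0)|$ in (b).*

Case (a) includes ReLU, leaky ReLU, their usual smooth versions, and tanh.

## 4 Local Koopman Formulation in Vector-Valued Sobolev RKHSs

We first express the local complexity through the Koopman spectra. Define

$$
\psi_\varphi(r):=\inf_{t>0}\sqrt{\frac{(r^2+tB^2)\,\mathcal N(\mathbf T_{\varphi,P_n},t)}{n}},\qquad \psi(r):=\sup_{\varphi\in\Phi}\psi_\varphi(r).
$$

**Theorem 1.** *For every $\Phi$, every sample in $\mathcal X$ and every $r>0$,*

$$
\psi(r)-4\sqrt{\frac{r\,\psi(r)}{\sqrt n}}\ \le\ \widehat{\mathfrak R}_n^m(\mathcal F;r)\ \le\ \psi(r)+9r\sqrt{\frac{\mathcal E(r/\sqrt{mn})}{n}} .
$$

Letting $t\to\infty$ shows that $\psi(r)\le B\sqrt{\kappa\operatorname{Tr}(\mathbf M)/n}$, which is (1) without $\Lambda$. The choice $r=\bar B$ covers the whole class and gives a bound of the type familiar from kernel learning. We now determine the behavior at small radii.

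### 4.1 Local Sobolev bounds for invertible deep networks

Let all widths equal $d$, so that $\theta=d/(2s)$. Put $\theta':=(d-1)/(2s-1)<\theta$ and

$$
\Lambda_{\rm vol}:=\sup_{(\mathbf W_l)}\Big(\prod_{l=1}^L|\det\mathbf W_l|\prod_{l=1}^{L-1}\|\det\nabla\sigma_l\|_\infty\Big)^{s/d-1/2}.
$$

**Corollary 1.** *In case (a) or (b) of Proposition 1, suppose that the weights are invertible and the activations are bi-Lipschitz bijections. For every sample in $\mathcal X$ and every $r>0$,*

$$
\begin{aligned}
\widehat{\mathfrak R}_n^m(\mathcal F;r)\le\frac{c}{\sqrt n}\Big[&r^{1-\theta}\big(B(1+\Lambda_{\rm vol})\big)^\theta\sqrt{\operatorname{Tr}(\mathbf M^\theta)}
+r^{1-\theta'}(B\Gamma^\nu)^{\theta'}\sqrt{\operatorname{Tr}(\mathbf M^{\theta'})}\\
&+r\sqrt{n_{\rm par}\log\big(2+n_{\rm par}\Gamma\bar B\sqrt{mn}/r\big)}\Big],
\end{aligned}
$$

*where $c$ depends on the same quantities as in (3).*

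The weight norms occur only in the last two terms, which are of lower order as $r\to0$.

### 4.2 Exact Sobolev bounds for injective deep networks

From now on the inputs are i.i.d. from a distribution $P$ on $\mathcal X$ with a density $p$. The density need not be continuous, bounded or bounded below. Let $J_\varphi:=\det(\nabla\varphi^\top\nabla\varphi)^{1/2}$, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$. Define

$$
\mathcal A(\varphi):=\frac{v_d\,\chi^\theta}{(2\pi)^d}\operatorname{Tr}(\mathbf M^\theta)\int_{\mathcal X}p^\theta J_\varphi^{1-\theta}\,dx,\qquad
\chi:=(2\pi)^{d-q}\int_{\mathbb R^{q-d}}(1+|\eta|^2)^{-s}d\eta,
$$

with $\chi=1$ if $q=d$. Put $\mathcal A_\Phi:=\sup_{\varphi\in\Phi}\mathcal A(\varphi)$ and $c_\theta:=\pi\theta/\sin(\pi\theta)$. The following is our main result.

**Theorem 2.** *Suppose that Assumption 1 holds, $r_n\to0$ and $\liminf_n nr_n^{2+2\theta}>0$. Then*

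$$
\limsup_{n\to\infty}\frac{\sqrt n}{r_n^{1-\theta}}\;\mathbb E\,\widehat{\mathfrak R}_n^m(\mathcal F;r_n)\le B^\theta\sqrt{\frac{c_\theta\,\mathcal A_\Phi}{\theta^\theta(1-\theta)^{1-\theta}}}\,.
$$

*If Assumption 2 also holds, the limit exists and equality holds.*

The permitted radii include the critical radius $r_n\asymp n^{-1/(2+2\theta)}$, at which $r_n^{1-\theta}/\sqrt n\asymp r_n^2$.

**Remark 1** (comparison with the Koopman product). For invertible networks, localizing the ball used to prove (1) gives the formula of Theorem 2 with $\Lambda^{2\theta}\mathcal A(\mathrm{id})$ in place of $\mathcal A_\Phi$. For bi-Lipschitz activations,

$$
\mathcal A_\Phi\le\Lambda_{\rm vol}^{2\theta}\,\mathcal A(\mathrm{id})\le\Lambda^{2\theta}\,\mathcal A(\mathrm{id}).
$$

The first inequality is the chain rule. The second follows from $|\det\mathbf W|^{1/d}\le\|\mathbf W\|$ and $\|\det\nabla\sigma\|_\infty^{s/d-1/2}\le\|\mathcal K_\sigma\|$. To obtain the latter, apply Theorem 2 to $\{\sigma\}$ with radius $B$ and to $\{\mathrm{id}\}$ with radius $B\|\mathcal K_\sigma\|$. This gives $\int p^\theta J_\sigma^{1-\theta}\le\|\mathcal K_\sigma\|^{2\theta}\int p^\theta$ for every compactly supported density $p$.

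For leaky activations the supremum $\mathcal A_\Phi$ has a closed form.

**Corollary 2.** *Let all widths equal $d$. Let the activations act coordinatewise, with derivative nondecreasing, bounded away from zero and tending to $1$ at $+\infty$. Let $\Phi$ consist of all networks with arbitrary biases, $\|\mathbf W_l\|\le C$ and $D\le|\det\mathbf W_l|\le D'$, where $0<D\le D'\le C^d$. Then Assumptions 1 and 2 hold, and*

$$
\mathcal A_\Phi=(D')^{L(1-\theta)}\,\mathcal A(\mathrm{id}).
$$

The choice $D'=C^d$ is $\mathcal F_{\rm inv}$. Its exact constant does not depend on $D$, whereas (1) diverges as $D\to0$. For $D=D'=1<C$ and $d\ge2$, the exact constant is that of a model with no hidden layer, while $\Lambda\ge C^{sL}$. The localized form of (1) is then too large by a factor of at least $C^{dL/2}$.

## 5 Minimax Risk for Multitask Regression

A complexity lower bound does not by itself limit all learning algorithms. We therefore consider the model

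$$
Y_i=f(X_i)+\tau\xi_i,\qquad X_i\sim P,\quad \xi_i\sim N(0,I_m),\quad f\in\mathcal F,
$$

where $\tau>0$ and all $X_i,\xi_i$ are independent. The excess risk of $\widehat f$ under squared loss is $\|\widehat f-f\|_{L^2(P)}^2$. Put

$$
\Pi(B,A):=\Big(\frac{1+\theta}{\theta}\Big)^{\frac\theta{1+\theta}}\Big(\frac{B^{2\theta}\tau^2A}{1+2\theta}\Big)^{\frac1{1+\theta}}.
$$

**Theorem 3.** *Under Assumptions 1 and 2,*

$$
\lim_{n\to\infty}n^{\frac1{1+\theta}}\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2_{L^2(P)}=\Pi(B,\mathcal A_\Phi).
$$

*Moreover, there are estimators $\widehat f_n$, depending on neither $p$ nor $\tau$, such that*

$$
\limsup_{n\to\infty}\sup_{\varphi\in\Phi,\ \|g\|\le B}\Big[n^{\frac1{1+\theta}}\,\mathbb E\|\widehat f_n-g\circ\varphi\|^2_{L^2(P)}-\Pi\big(\|g\|,\mathcal A(\varphi)\big)\Big]\le0. \tag{4}
$$

**Remark 2.** By (4), the estimator adapts to the terminal norm and the Jacobian of the true network. It is thus asymptotically minimax, with the exact constant, on every subclass obtained by shrinking $B$ or $\Phi$. For invertible networks the rate is $n^{-2s/(2s+d)}$.

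## 6 Limitations

The exact constants are asymptotic, with $\Phi$ and $\mathbf M$ fixed. At moderate sample sizes the lower-order terms of Corollary 1 may dominate, and (1) may be smaller. We do not derive Assumption 1 from boundedness of the activation operators on $H^s$ alone. Without Assumption 2, the asymptotic complexity formula is only an upper bound. Theorem 3 assumes Gaussian noise, and its estimator searches a net of feature maps, so it is not computationally efficient.

## 7 Conclusion

We replaced the layerwise Koopman bound by an exact asymptotic formula for the local Rademacher complexity and the minimax risk of multi-output networks. Both are determined by $B$, $\operatorname{Tr}(\mathbf M^\theta)$ and $\sup_\varphi\int p^\theta J_\varphi^{1-\theta}$. To leading order, the statistical cost of a representation depends on how it expands volume and is unaffected by its conditioning.

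## References

- Bartlett, Bousquet, Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- Belitser, Levit (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.*
- Birman, Solomyak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.* Oxford University Press.
- Gill, Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.*
- Hashimoto, Iwata (2026). Unified generalization analysis for physics informed neural networks. arXiv:2605.13260.
- Hashimoto, Sonoda, Ishikawa, Ikeda (2025). Why high-rank neural networks generalize?: An algebraic framework with RKHSs. arXiv:2509.21895.
- Hashimoto, Sonoda, Ishikawa, Nitanda, Suzuki (2024). Koopman-based generalization bound: New aspect for full-rank weights. *ICLR.*
- Jacot, Choi, Wen (2024). How DNNs break the curse of dimensionality: Compositionality and symmetry learning. arXiv:2407.05664.
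- Mendelson (2002). Geometric parameters of kernel machines. *COLT.*
- Mohammadigohari, Borsani, Di Fatta (2026). Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982. Another version is titled *Operator-based generalization bounds for multitask deep learning.*
- Pauwels, Bach, Vert (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS.*
- Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*
- Rozenblum, Tashchiyan (2022). Spectral estimates and asymptotics for integral operators on singular sets. arXiv:2205.14755.
- Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*
- Srebro, Ben-David (2006). Learning bounds for support vector machines with learned kernels. *COLT.*
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
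- Widom (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*
- Ying, Campbell (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Comput.*
- Yousefi, Lei, Kloft, Mollaghasemi, Anagnostopoulos (2018). Local Rademacher complexity-based learning guarantees for multi-task learning. *JMLR.*

# A Additional Notations

The letter $c$ denotes positive constants that may change between occurrences. Expectations of suprema are outer expectations where necessary. Pinsker's filter is $w_t(\lambda):=(1-\sqrt{t/\lambda})_+$, and $w_t(\lambda)/\lambda$ is read as $0$ for $\lambda\le t$.

We use three elementary facts about effective dimensions.

**(N1)** $\mathcal N(S,t)$ depends only on the nonzero eigenvalues of $S$, increases with $S$, and is at most $\operatorname{Tr}(S)/t$. It decreases in $t$, while $t\mathcal N(S,t)$ increases. It is subadditive in $S$, because $(S+S'+t)^{-1}\preceq(S+t)^{-1}$.

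**(N2)** If $S=\int\Psi(x)\otimes\Psi(x)\,dP(x)$, then $\mathcal N(S,t)=\int\ell\,dP$, where the leverage score $\ell(x):=\langle\Psi(x),(S+t)^{-1}\Psi(x)\rangle$ satisfies

$$
\ell(x)=\sup_{g\ne0}\frac{|\langle g,\Psi(x)\rangle|^2}{\langle g,Sg\rangle+t\|g\|^2}\le\|\alpha\|_{L^2(P)}^2+\frac1t\Big\|\Psi(x)-\int\alpha\Psi\,dP\Big\|^2
$$

for every $\alpha\in L^2(P)$. Both relations follow from Cauchy–Schwarz.

**(N3)** For the same $S$ and any finite-dimensional subspace $\mathcal V$,

$$
\mathcal N(S,t)\le\dim\mathcal V+\frac1t\int\inf_{v\in\mathcal V}\|\Psi(x)-v\|^2dP(x).
$$

To see this, bound $S(S+t)^{-1}$ by $I$ when taking the trace over $\mathcal V$, and by $S/t$ over $\mathcal V^\perp$.

We also use the following published results.

**(E1)** If $Z$ is a convex $r$-Lipschitz function of independent signs, then $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le2\lambda^2r^2$ for $\lambda\ge0$ (Boucheron et al., 2013, Theorems 6.7 and 6.10 and their proofs).

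**(E2)** Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le U$ and $\sum\mathbb EZ_i^2\preceq V$. Put $v=\|V\|$. For $x\ge\sqrt v+U/3$,
$$\Pr\Big(\big\|\textstyle\sum Z_i\big\|\ge x\Big)\le8\,\frac{\operatorname{Tr}V}{v}\exp\Big(-\frac{x^2}{2v+2Ux/3}\Big)$$
(Tropp, 2015, Theorem 7.7.1, applied to $\pm Z_i$).

**(E3)** Consider a smooth one-parameter model with constant Fisher information $I_0$ and a compactly supported $C^1$ prior with Fisher information $I_1$. Every estimator has Bayes squared error at least $1/(I_0+I_1)$ (Gill & Levit, 1995).

**(E4)** For $s'>d/2$, the unit ball of $H^{s'}$ on a cube in $\mathbb R^d$ has sup-norm metric entropy $O(\varepsilon^{-d/s'})$ (Birman & Solomyak, 1967, Theorem 5.2).

# B Proofs

The lemmas used here are proved in Appendix C.

### B.1 Proof of Proposition 1

For $0<a\le1$ with $a<\nu$, we have $\|k_z-k_{z'}\|^2=\int|e^{i\omega\cdot(z-z')}-1|^2d\rho\le c|z-z'|^{2a}$. Hence

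$$
\operatorname{dist}(\varphi,\varphi')\le c\bar B\sup_{\mathcal X}|\varphi-\varphi'|^a. \tag{5}
$$

*Entropy in cases (a) and (b).* Put $\sigma^y(z):=\sigma(z+y)-\sigma(y)$. The normalized network is

$$
\mathbf W_L\circ\sigma_{L-1}^{y_{L-1}}\circ\cdots\circ\sigma_1^{y_1}\circ\mathbf W_1,
$$

where $y_l$ is the pre-activation at input $0$. Every factor fixes $0$, so all intermediate values on $\mathcal X$ have norm at most $\Gamma R$. Changing one factor by at most $\eta$ on that ball changes the output by at most $\Gamma\eta$.

In case (a), let $\varsigma$ be a coordinate activation. For $|z|\le\Gamma R$ and $y<y'$,

$$
|\varsigma^y(z)-\varsigma^{y'}(z)|\le\int_y^{y'}\operatorname{Var}\big(\varsigma';[v-\Gamma R,v+\Gamma R]\big)\,dv .
$$

The integrand has total integral at most $2\Gamma R\operatorname{Var}(\varsigma')$. Thus $1+c\Gamma/\eta$ values of $y$ give an $\eta$-net of $\{\varsigma^y:y\in\mathbb R\}$. In case (b), $|y_l|\le cL\Gamma$ and $\sigma_l^y$ is $2\Gamma$-Lipschitz in $y$.

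In both cases, sup-norm accuracy $\eta$ for $\varphi$ therefore requires at most $(2+n_{\rm par}\Gamma/\eta)^c$ values for each weight entry and each coordinate of $y_l$. Moving the centers into $\Phi$ at most doubles the radius. Together with (5) for $a=\min\{1,\nu/2\}$, this gives (3) for $\varepsilon\le2\bar B$. For larger $\varepsilon$, one center suffices.

*Compactness in cases (a) and (b).* In case (b), $\nabla\varphi(x)$ is jointly continuous in $x$ and the parameters, which lie in a compact set.

In case (a), pass to a subsequence along which the weights converge and every coordinate of $y_l$ converges in $[-\infty,\infty]$. We induct over the layers. Suppose that uniformly Lipschitz scalar functions $u_j$, with $u_j(0)=0$, converge locally uniformly to $u$. Suppose also that $\nabla u_j\to\nabla u$ a.e. and $y_j\to y$. Almost everywhere,

$$
\nabla(\varsigma^{y_j}\circ u_j)=\varsigma'(u_j+y_j)\nabla u_j.
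$$

The function $\varsigma'$ is bounded, has limits at $\pm\infty$, and is continuous outside a countable set $Z$. The product therefore converges where $u+y\notin Z$. On $\{u+y\in Z\}$ we have $\nabla u=0$ a.e., so the product tends to zero there. Hence the gradients converge boundedly a.e. The functions vanish at $0$ and are uniformly Lipschitz, so they also converge locally uniformly. This completes the induction.

*Case (c).* Fix a cube $Q$. Apply $\mathcal K_\varphi$ to fixed functions in $C_c^\infty(\mathbb R^q)$ that equal the coordinates on a ball containing every $\varphi(Q)$. This shows that $\Phi$ is bounded in $H^{s'}(Q)$. Since $s'>1+d/2$, it is relatively compact in $C^1(Q)$. By (E4) and (5) with $a=1$, we have $\mathcal E(\varepsilon)=O(\varepsilon^{-d/s'})$, and $d/s'<2\theta$. ∎

### B.2 Proof of Theorem 1

Let $S_\varphi g:=n^{-1/2}(g(\varphi(x_i)))_{i\le n}\in\mathbb R^{mn}$. The image of $\{\|g\|\le B\}$ is the ellipsoid of Lemma C1 with $G=S_\varphi S_\varphi^*$. Since $S_\varphi^*S_\varphi=\mathbf T_{\varphi,P_n}$, we have $\Psi_G(r)=\sqrt n\,\psi_\varphi(r)$. Lemma C1(ii), applied along a sequence with $\psi_\varphi(r)\to\psi(r)$, gives the lower bound.

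For the upper bound, let $\pi_\varepsilon\varphi$ be a nearest point of $\Phi_\varepsilon$, and put

$$
\mathfrak D(\varepsilon):=\widehat{\mathfrak R}_n^m\big(\{g\circ\varphi-g\circ\pi_\varepsilon\varphi:\|g\|\le B,\ \varphi\in\Phi\}\big).
$$

If $\|g\circ\varphi-u\|_n\le r$, then $\|g\circ\pi_\varepsilon\varphi-u\|_n\le r+\varepsilon$. Lemma C1(i) yields

$$
\widehat{\mathfrak R}_n^m(\mathcal F;r)\le\max_{\varphi\in\Phi_\varepsilon}\psi_\varphi(r+\varepsilon)+(r+\varepsilon)\sqrt{\frac{8\mathcal E(\varepsilon)}n}+\mathfrak D(\varepsilon). \tag{6}
$$

Cauchy–Schwarz gives $\mathfrak D(\varepsilon)\le\varepsilon\sqrt m$. Since $\mathcal N(\mathbf T_{\varphi,P_n},t)\le mn$, we also have $\psi_\varphi(r+\varepsilon)\le\psi_\varphi(r)+\varepsilon\sqrt m$. Take $\varepsilon=r/\sqrt{mn}$, and use $\mathcal E\ge\log2$ and $2/\sqrt{\log2}+2\sqrt8<9$. ∎

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* Define $V$ by $V^{s/d-1/2}=\Lambda_{\rm vol}$, so that $V^{1-\theta}=\Lambda_{\rm vol}^{2\theta}$. Changing variables layer by layer gives $\operatorname{vol}\varphi(\mathcal X)\le cV$.

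A grid cube of side $h$ that meets $\varphi(\mathcal X)$ either lies inside it or meets $\partial\varphi(\mathcal X)=\varphi(\partial\mathcal X)$. There are at most $cVh^{-d}$ cubes of the first kind and $c(1+\Gamma/h)^{d-1}$ of the second. Lemma C2, with

$$
h=\max\{(Vt)^{1/(2s)},(\Gamma^{d-1}t)^{1/(2s-1)}\},
$$

gives

$$
\mathcal N(T_{\varphi,P_n},t)\le c\big(1+V^{1-\theta}t^{-\theta}+\Gamma^{2\nu\theta'}t^{-\theta'}\big).
$$

The term $1$ may be replaced by $t^{-\theta}$, since $\mathcal N\le\kappa/t\le\kappa t^{-\theta}$ for $t>1$. Sum over the blocks in (2), take $t=r^2/B^2$ in $\psi_\varphi$, and apply Theorem 1 and (3). ∎

*Corollary 2.* Proposition 1(a) applies, and all layers are uniformly bi-Lipschitz. The chain rule gives $J_\varphi\le(D')^L$. Conversely, take $\mathbf W_l=(D')^{1/d}I$ and choose the biases successively so that all pre-activations on $\mathcal X$ tend to $+\infty$. Then $J_\varphi\to(D')^L$ uniformly on $\mathcal X$. ∎

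### B.4 Proof of Theorem 2

Write $r=r_n$. Elementary minimization gives

$$
\min_{y>0}(1+yB^2)y^{-\theta}=\frac{B^{2\theta}}{\theta^\theta(1-\theta)^{1-\theta}},\quad\text{attained at }y_*=\frac{\theta}{(1-\theta)B^2}. \tag{7}
$$

*Discretization error.* Let $\varepsilon\le1$ and $\varepsilon_j=2^{-j}\varepsilon$. On $\mathcal X$,

$$
g\circ\varphi-g\circ\pi_\varepsilon\varphi=\sum_{j\ge0}\big(g\circ\pi_{\varepsilon_{j+1}}\varphi-g\circ\pi_{\varepsilon_j}\varphi\big).
$$

At level $j$ there are at most $|\Phi_{\varepsilon_{j+1}}|^2$ pairs $(\varphi',\varphi'')$, each at distance at most $2\varepsilon_j$. For each pair, the vectors $(S_{\varphi'}-S_{\varphi''})g$ form an ellipsoid inside the ball of radius $2\varepsilon_j$. Its matrix is at most $2S_{\varphi'}S_{\varphi'}^*+2S_{\varphi''}S_{\varphi''}^*$. By (N1) and Lemma C2, its effective dimension is at most $ct^{-\theta}$. Therefore

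$$
\sqrt n\,\mathfrak D(\varepsilon)\overset{(a)}{\le}c\sum_{j\ge0}\Big(\varepsilon_j^{1-\theta}+\varepsilon_j\sqrt{\mathcal E(\varepsilon_{j+1})}\Big)\overset{(b)}{\le}c\,\varepsilon^{1-\theta},
$$

where (a) is Lemma C1(i) with $t=\varepsilon_j^2$, and (b) uses Assumption 1.

*Upper bound.* Fix $\eta,\delta\in(0,1/2)$. Use (6) with $\varepsilon=\eta r$, and take $t=y_*r^2$. For large $n$,

$$
\frac{\sqrt n}{r^{1-\theta}}\widehat{\mathfrak R}_n^m(\mathcal F;r)\le(1+\eta)\max_{\varphi\in\Phi_{\eta r}}\sqrt{(1+y_*B^2)\,r^{2\theta}\mathcal N(\mathbf T_{\varphi,P_n},t)}+2r^\theta\sqrt{8\mathcal E(\eta r)}+c\eta^{1-\theta}.
$$

The middle term tends to zero. The event of Lemma C4 holds for all points of the net, except with probability at most $c^{-1}t^{-1}e^{\mathcal E(\eta r)-cnt}$. This probability tends to zero, because $nt\ge cr^{-2\theta}$ and $\mathcal E(\eta r)=o(r^{-2\theta})$.

On that event, Lemma C3(i) gives, uniformly over the net,

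$$
r^{2\theta}\mathcal N(\mathbf T_{\varphi,P_n},t)\le(1+4\delta)c_\theta\mathcal A_\Phi y_*^{-\theta}+o(1).
$$

Off that event, the same quantity is bounded by Lemma C2. Take expectations, let $n\to\infty$ and then $\eta,\delta\to0$, and use (7).

*Lower bound.* Fix $\varphi$ and put $F_n(y):=r^{2\theta}\mathcal N(\mathbf T_{\varphi,P_n},yr^2)$. By Lemmas C3(ii) and C4, $F_n(y)\to c_\theta\mathcal A(\varphi)y^{-\theta}$ in probability for each $y>0$. Monotonicity makes this convergence uniform on every interval $[y_0,y_1]\subset(0,\infty)$.

By (N1), $(1+yB^2)F_n(y)$ is at least $F_n(y_0)$ for $y\le y_0$, and at least $B^2y_1F_n(y_1)$ for $y\ge y_1$. Since $\mathcal A(\varphi)>0$, the limits of these two bounds diverge as $y_0\to0$ and $y_1\to\infty$. Consequently,

$$
nr^{2\theta-2}\psi_\varphi(r)^2=\inf_{y>0}(1+yB^2)F_n(y)\longrightarrow\frac{c_\theta\mathcal A(\varphi)B^{2\theta}}{\theta^\theta(1-\theta)^{1-\theta}}
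$$

in probability. Apply the lower bound of Theorem 1 to $\{\varphi\}$. After multiplication by $\sqrt n\,r^{\theta-1}$, its correction term is $O(r^{\theta/2})$. Fatou's lemma and a supremum over $\varphi$ finish the proof. ∎

### B.5 Proof of Theorem 3

Put $e_n:=n^{-1/(1+\theta)}$. For $A,B>0$, differentiation shows that

$$
\Pi(B,A)=\min_{y>0}\Big[yB^2+\frac{\tau^2Ay^{-\theta}}{(1+\theta)(1+2\theta)}\Big]=\frac{\tau^2A\,y(B,A)^{-\theta}}{1+2\theta}, \tag{8}
$$

where the minimizer satisfies $y(B,A)^{1+\theta}=\theta\tau^2A/\big((1+\theta)(1+2\theta)B^2\big)$.

*The estimator.* By Assumption 1 and a diagonal argument, there is $\varepsilon_n=o(\sqrt{e_n})$ with $\mathcal E(\varepsilon_n)=o(ne_n)$. Choose $\eta_n\to0$ so slowly that $(\mathcal E(\varepsilon_n)+\log n)/\eta_n^2=o(ne_n)$. Reserve $n_2=\lceil\eta_nn\rceil$ observations for validation, and train on the other $n_1\sim n$.

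For $\varphi'\in\Phi_{\varepsilon_n}$, let $S=S_{\varphi'}$ be the sampling operator of the training inputs, and put $\widehat{\mathbf T}=S^*S$. For $t\in\{1/n,2/n,\dots,1\}$, define

$$
\widehat g:=\widehat{\mathbf T}^{-1}w_t(\widehat{\mathbf T})S^*\mathbf y,\qquad \mathbf y:=n_1^{-1/2}(Y_i)_{i\le n_1}.
$$

The candidate indexed by $(\varphi',t)$ is $\widehat g\circ\varphi'$, with its values projected onto the ball of radius $\bar B$. Let $\widehat f_n$ minimize the validation squared error among the $K=n|\Phi_{\varepsilon_n}|$ candidates.

*One candidate is accurate.* Let $f=g\circ\varphi$. Fix $\delta\in(0,1/2)$, and put $B_\delta^2=\|g\|^2+\delta$ and $\vartheta=(1+\delta)/(1-\delta)$. Choose $\varphi'=\pi_{\varepsilon_n}\varphi$, and let $t$ be the grid point nearest to $y(B_\delta,\mathcal A(\varphi'))e_n$. Since $\gamma^d\le J_{\varphi'}\le\Gamma^d$, this value of $y$ lies in a fixed compact subset of $(0,\infty)$. All the estimates below are therefore uniform in $(g,\varphi)$.

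Write $\mathbf T=\mathbf T_{\varphi',P}$. The event of Lemma C4 fails with probability $o(e_n)$, and the loss never exceeds $4\bar B^2$. On that event,

$$
(1-\delta)\mathbf T\preceq\widehat{\mathbf T}+\delta t,\qquad\widehat{\mathbf T}\preceq(1+\delta)\mathbf T+\delta t. \tag{9}
$$

Suppose first that the responses are generated by $g\circ\varphi'$. Given the inputs, $\widehat g-g$ has mean $-(1-w_t(\widehat{\mathbf T}))g$ and covariance $(\tau^2/n_1)\widehat{\mathbf T}^{-1}w_t(\widehat{\mathbf T})^2$. Hence

$$
\begin{aligned}
\mathbb E_\xi\langle\widehat g-g,\mathbf T(\widehat g-g)\rangle
&\overset{(a)}{\le}\vartheta\Big[t\|g\|^2+\frac{\tau^2}{n_1}\operatorname{Tr}w_t(\widehat{\mathbf T})^2\Big]\\
&\overset{(b)}{\le}\vartheta\Big[t\|g\|^2+\frac{\tau^2}{n_1}\operatorname{Tr}w_{t/\vartheta}(\mathbf T)^2\Big]\\
&\overset{(c)}{\le}\big(\vartheta^{1+\theta}\,\Pi(B_\delta,\mathcal A(\varphi))+o(1)\big)e_n .
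\end{aligned} \tag{10}
$$

Step (a) uses the first inequality of (9), the bound $\lambda(1-w_t(\lambda))^2\le t$, and the vanishing of $w_t$ below $t$. For (b), the second inequality of (9) gives $\widehat\lambda_j\le(1+\delta)\lambda_j+\delta t$ for the ordered eigenvalues. Thus $\widehat\lambda_j>t$ implies $\widehat\lambda_j\le\vartheta\lambda_j$. Step (c) uses Lemma C3(ii), Lemma C3(iii) and (8).

The true responses change $\mathbf y$ by at most $\varepsilon_n$ in norm. By (9), the linear map $\mathbf y\mapsto\widehat g\circ\varphi'\in L^2(P)$ has squared norm at most $\vartheta\le3$. Also $\|g\circ\varphi'-f\|_{L^2(P)}\le\varepsilon_n$. The root risk thus increases by at most $3\varepsilon_n=o(\sqrt{e_n})$. Projection cannot increase the error, so the risk of this candidate obeys the last bound in (10).

*Selection.* Condition on the training data. For a candidate $f_j$, put $h=f_j-f$ and $R_j=\|h\|^2_{L^2(P)}$. Its excess loss on one validation point is $Z_j=|h(X)|^2-2\tau\langle\xi,h(X)\rangle$. With $\lambda=\eta_n/(2\tau^2+2\bar B^2)$,

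$$
\mathbb Ee^{-\lambda Z_j}=\mathbb Ee^{-\lambda(1-2\lambda\tau^2)|h(X)|^2}\le1-\lambda(1-\eta_n)R_j\le e^{-\lambda(1-\eta_n)R_j}.
$$

Here we used $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $|h|\le2\bar B$. The validation means $\bar Z_j$ therefore satisfy

$$
\mathbb E\max_j\big[(1-\eta_n)R_j-\bar Z_j\big]\le\frac{\log K}{\lambda n_2}.
$$

The selected candidate minimizes $\bar Z_j$, and $\mathbb E\bar Z_j=R_j$. It follows that

$$
(1-\eta_n)\,\mathbb E\|\widehat f_n-f\|^2_{L^2(P)}\le\min_jR_j+\frac{\log K}{\lambda n_2}=\min_jR_j+o(e_n).
$$

Average over the training data, apply (10), and let $\delta\to0$. This proves (4) and the minimax upper bound.

*Lower bound.* Fix $\varphi\in\Phi$ and $0<B'<B$, and let $t=y(B',\mathcal A(\varphi))e_n$. Let $(\lambda_j,g_j)$ be the finitely many orthonormal eigenpairs of $\mathbf T_{\varphi,P}$ with $\lambda_j>t$. The functions $u_j=\lambda_j^{-1/2}g_j\circ\varphi$ are orthonormal in $L^2(P;\mathbb R^m)$. Moreover, $f_\beta=\sum_j\beta_ju_j$ belongs to $\mathcal F$ whenever $\sum_j\beta_j^2/\lambda_j\le B^2$.

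Let the $\zeta_j$ be i.i.d. with a centered, compactly supported $C^1$ density of variance one and Fisher information $I\ge1$. Smoothly truncating and rescaling a Gaussian makes $I$ arbitrarily close to $1$. Put $w_j=w_t(\lambda_j)$ and $\beta_j=v_j\zeta_j$, where

$$
v_j^2:=\frac{\tau^2}{n}\frac{w_j}{1-w_j},\qquad\text{so that}\qquad\frac{v_j^2}{\lambda_j}=\frac{\tau^2}{nt}w_j(1-w_j)\le\frac{\tau^2}{4nt}.
$$

Lemma C3(ii) gives $\sum_jv_j^2/\lambda_j\to B'^2$. Hoeffding's inequality then shows that $\Pr(f_\beta\notin\mathcal F)\le e^{-cnt}=o(e_n)$ for large $n$.

By projection, it suffices to consider estimators with $L^2(P)$ norm at most $\bar B$. The norms of the $f_\beta$ are uniformly bounded because the $\zeta_j$ are bounded. Hence the maximal risk over $\mathcal F$ is at least the Bayes risk minus $o(e_n)$.

Given the other coordinates, the Fisher information for $\beta_j$ is $n\|u_j\|^2_{L^2(P)}/\tau^2=n/\tau^2$. By Bessel's inequality, (E3), Lemma C3(ii) and (8), the Bayes risk is at least

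$$
\sum_j\frac1{n/\tau^2+I/v_j^2}\ge\frac{\tau^2}{In}\sum_jw_j=\Big(\frac{\Pi(B',\mathcal A(\varphi))}{I}+o(1)\Big)e_n .
$$

Let $I\to1$ and $B'\to B$, and take the supremum over $\varphi$. ∎

# C Internal Lemmas

**Lemma C1** (localized ellipsoids). *For a matrix $G\succeq0$, let*
$$E_G=\{G^{1/2}z:|z|\le B\},\qquad\Psi_G(r)=\inf_{t>0}\sqrt{(r^2+tB^2)\mathcal N(G,t)}.$$
*Let $\boldsymbol\sigma$ be a vector of independent signs.*

*(i) For any $G_1,\dots,G_K$ and any vector $u$,*
$$\mathbb E\sup\Big\{|\langle\boldsymbol\sigma,v-u\rangle|:v\in\textstyle\bigcup_jE_{G_j},\ |v-u|\le r\Big\}\le\max_j\Psi_{G_j}(r)+r\sqrt{8\log(2K)}.$$

*(ii) For any $G$,*
$$\mathbb E\sup\{\langle\boldsymbol\sigma,v\rangle:v\in E_G,\ |v|\le r\}\ge\Psi_G(r)-4\sqrt{r\Psi_G(r)}.$$

*Proof.* (i) Discard the ellipsoids that miss the ball, and fix one of the others. Let $z_t$ minimize $F(z)=|G^{1/2}z-u|^2+t|z|^2$. Then $F(z)=F(z_t)+|(G+t)^{1/2}(z-z_t)|^2$. Every feasible $v=G^{1/2}z$ has $F(z)\le r^2+tB^2$, so

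$$
\pm\langle\boldsymbol\sigma,v-u\rangle\le\pm\langle\boldsymbol\sigma,G^{1/2}z_t-u\rangle+\sqrt{r^2+tB^2}\,\big|(G+t)^{-1/2}G^{1/2}\boldsymbol\sigma\big|.
$$

The first term has mean zero. By Jensen's inequality, each one-sided supremum has mean at most $\Psi_G(r)$. It is also a convex $r$-Lipschitz function of $\boldsymbol\sigma$. By (E1), the expected maximum of the at most $2K$ suprema exceeds their largest mean by at most

$$
\inf_{\lambda>0}\big(\lambda^{-1}\log(2K)+2\lambda r^2\big)=r\sqrt{8\log(2K)}.
$$

(ii) Assume $G\ne0$, let $\lambda_j$ be its positive eigenvalues, and write $\Psi=\Psi_G(r)$. Lagrange duality, with multipliers $a$ and $at$, gives

$$
\max\Big\{\sum_j h_j:\sum_j h_j^2\le r^2,\ \sum_j\frac{h_j^2}{\lambda_j}\le B^2\Big\}=\inf_{a,t>0}\Big[\frac{\mathcal N(G,t)}{4a}+a(r^2+tB^2)\Big]=\Psi.
$$

Take a maximizer, which is nonnegative. For $\eta>0$, set $h_j$ to zero whenever $h_j^2>\eta r^2$ or $h_j^2/\lambda_j>\eta B^2$. At most $2/\eta$ entries change, so the sum decreases by at most $r\sqrt{2/\eta}$. Let $H$ be the matrix with these entries in the eigenbasis of $G$, and zero on $\ker G$.

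For symmetric $Q$, the variance of $\boldsymbol\sigma^\top Q\boldsymbol\sigma$ is at most $2\operatorname{Tr}Q^2$. Thus $Q_1=|H\boldsymbol\sigma|^2/r^2$ and $Q_2=|G^{-1/2}H\boldsymbol\sigma|^2/B^2$ have means at most $1$ and variances at most $2\eta$. Consequently $U=\max\{0,Q_1-1,Q_2-1\}$ satisfies $\mathbb EU^2\le4\eta$. Likewise $Y=\boldsymbol\sigma^\top H\boldsymbol\sigma\ge0$ satisfies $\mathbb EY^2\le3\Psi^2$.

The vector $H\boldsymbol\sigma/\sqrt{1+U}$ is feasible. The expected supremum is therefore at least

$$
\mathbb E\,Y(1-U/2)\ge\Psi-r\sqrt{2/\eta}-\Psi\sqrt{3\eta}.
$$

Take $\eta=r/\Psi$. □

**Lemma C2** (covering estimate). *Let $P$ be any probability measure on $\mathcal X$, and suppose that $K$ balls of radius $h$ cover $\varphi(\mathcal X)$. Define $T^{\le\Omega}$ and $T^{>\Omega}$ like $T_{\varphi,P}$, with $\rho$ restricted to $\{|\omega|\le\Omega\}$ and $\{|\omega|>\Omega\}$. With $N=\lfloor2\nu\rfloor+1$ and $c=c(s,q)$,*

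$$
\begin{gathered}
\mathcal N(T_{\varphi,P},t)\le\mathcal N(T^{\le\Omega},t)+\mathcal N(T^{>\Omega},t),\\
\mathcal N(T^{\le\Omega},t)\le c\big(K+t^{-1}h^{2N}\Omega^{2N-2\nu}\big),\qquad
\mathcal N(T_{\varphi,P},t)\le c\big(K+t^{-1}h^{2\nu}\big).
\end{gathered}
$$

*For $\Gamma$-Lipschitz $\varphi$, we have $\mathcal N(\mathbf T_{\varphi,P},t)\le c't^{-\theta}$, with $c'$ independent of $\varphi$, $P$ and $t$.*

*Proof.* Each operator has the same nonzero spectrum as the corresponding integral operator on $L^2(P)$. The kernels add, so (N1) gives the first inequality.

For the second, use the features $\Psi(x)=e^{i\omega\cdot\varphi(x)}$ in $L^2(\{|\omega|\le\Omega\},\rho)$. Let $\mathcal V$ be spanned by the functions $\omega^\alpha e^{i\omega\cdot z}$, where $|\alpha|<N$ and $z$ is a center of the cover. Then $\dim\mathcal V\le cK$. By Taylor's formula, the squared distance from $\Psi(x)$ to $\mathcal V$ is at most

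$$
\int_{|\omega|\le\Omega}(h|\omega|)^{2N}d\rho\le ch^{2N}\Omega^{2N-2\nu}.
$$

Now apply (N3).

The third inequality follows by taking $\Omega=1/h$, since $\operatorname{Tr}T^{>\Omega}\le c\Omega^{-2\nu}$. For the last claim, use $h=t^{\theta/d}$ and $K\le c(1+\Gamma R/h)^d$ when $t\le1$, and use $\mathcal N\le\kappa/t$ otherwise. Then sum over the blocks in (2). □

**Lemma C3** (uniform Weyl law). *Let $P$ have density $p$, write $\mathbf T_\varphi=\mathbf T_{\varphi,P}$, and suppose that Assumption 1 holds.*

*(i) We have $\limsup_{t\to0}\sup_{\varphi\in\Phi}\big[t^\theta\mathcal N(\mathbf T_\varphi,t)-c_\theta\mathcal A(\varphi)\big]\le0$.*

*(ii) Under Assumption 2, uniformly in $\varphi\in\Phi$ as $t\to0$,*

$$
t^\theta\mathcal N(\mathbf T_\varphi,t)\to c_\theta\mathcal A(\varphi),\quad
t^\theta\operatorname{Tr}w_t(\mathbf T_\varphi)\to\frac{\mathcal A(\varphi)}{1+2\theta},\quad
t^\theta\operatorname{Tr}w_t(\mathbf T_\varphi)^2\to\frac{\mathcal A(\varphi)}{(1+\theta)(1+2\theta)}.
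$$

*(iii) The functional $\mathcal A$ is uniformly continuous on $(\Phi,\operatorname{dist})$.*

*Proof.* By (2), we may assume that $m=1$ and $\mathbf M=1$. For (i) and (ii), it suffices to show that every sequence $(\varphi_j,t_j)$ with $t_j\to0$ has a subsequence along which the assertion holds. Put $h_j=t_j^{\theta/d}$, so that $t_j=h_j^{2\nu+d}$ and $t_j^\theta=h_j^d$.

*Rescaled maps.* Pass to a subsequence with $\nabla\varphi_j\to A(\cdot)$ in $L^1_{\rm loc}$ and a.e. By dominated convergence, $\mathcal A(\varphi_j)\to\mathcal A_\infty$, where $\mathcal A_\infty$ is defined like $\mathcal A$ with $J=\det(A^\top A)^{1/2}$. Let

$$
\Delta_j(x,u):=\frac{\varphi_j(x+h_ju)-\varphi_j(x)}{h_j}.
$$

For each $u$ and a.e. $x$, this equals $\int_0^1\nabla\varphi_j(x+vh_ju)u\,dv$. Continuity of translations in $L^1$ gives $\int_{\mathcal X}|\Delta_j(x,u)-A(x)u|\,dx\to0$. The integrand is at most $2\Gamma|u|$. Integrating against $e^{-|u|^2}du$ and passing to a further subsequence, we obtain $\Delta_j(x,u)\to A(x)u$ for a.e. $(x,u)$.

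Thus, for $P$-a.e. $x$, this convergence holds for a.e. $u$, we have $p(x)>0$, and $p(x+h_j\,\cdot)\to p(x)$ in $L^1_{\rm loc}$. At such a point we abbreviate $A=A(x)$ and $p=p(x)$.

*The limiting leverage score.* Suppose that $A$ is injective. Integrating over $\operatorname{ran}(A)^\perp$ shows that $A^\top$ maps the measure $(2\pi)^{-q}|\omega|^{-2s}d\omega$ to $(2\pi)^{-d}S(\xi)d\xi$, where

$$
S(\xi)=\chi J^{-1}\big|(A^\top A)^{-1/2}\xi\big|^{-d/\theta}.
$$

Define

$$
\ell_\infty(x):=(2\pi)^{-d}\int\frac{S}{1+pS}\,d\xi,
$$

and set $\ell_\infty(x)=0$ if $A$ is not injective. Polar coordinates and $\int_0^\infty(1+v^{1/\theta})^{-1}dv=c_\theta$ give $p\,\ell_\infty=c_\theta(2\pi)^{-d}v_d(\chi p)^\theta J^{1-\theta}$. Therefore

$$
\int\ell_\infty\,dP=c_\theta\mathcal A_\infty. \tag{11}
$$

*Upper bound: low frequencies.* Fix $\delta\in(0,1)$ and split at $\Omega_j=\delta/h_j$. Lemma C2, with balls of radius $h_j/\sqrt\delta$, gives

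$$
\limsup_jh_j^d\,\mathcal N(T^{\le\Omega_j},t_j)\le c\big(\delta^{d/2}+\delta^{N-2\nu}\big). \tag{12}
$$

*Upper bound: high frequencies.* Let $\ell_j^>$ be the leverage score for the features $e^{i\omega\cdot\varphi_j(x)}$ in $L^2(\{|\omega|>\Omega_j\},\rho)$. For complex-valued $a\in C_c^\infty(\mathbb R^d)$, apply (N2) with $\alpha(y)=h_j^{-d}a((y-x)/h_j)/p(x)$. Rescaling $\omega$ gives

$$
\begin{aligned}
h_j^d\ell_j^>(x)\le{}&\int|a(u)|^2\frac{p(x+h_ju)}{p(x)^2}\,du\\
&+\int_{|\omega|>\delta}\Big|1-\int a(u)\frac{p(x+h_ju)}{p(x)}e^{i\omega\cdot\Delta_j(x,u)}du\Big|^2\frac{d\omega}{(2\pi)^q|\omega|^{2s}}.
\end{aligned}
$$

Let $\check a(\xi)=\int a(u)e^{i\xi\cdot u}du$. Let $\mathfrak m$ be the image under $A^\top$ of the finite measure $(2\pi)^{-q}|\omega|^{-2s}\mathbf 1_{|\omega|>\delta}\,d\omega$. Dominated convergence yields

$$
\limsup_jh_j^d\ell_j^>(x)\le\frac1{p(2\pi)^d}\int|\check a|^2d\xi+\int|1-\check a|^2d\mathfrak m .
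$$

The functions $\check a$ are dense in the Schwartz space, and hence in $L^2(d\xi+d\mathfrak m)$. We may therefore substitute any element of the latter space for $\check a$.

If $A$ is not injective, use the indicator of the Lebesgue-null set $\operatorname{ran}(A^\top)$, which carries $\mathfrak m$. The right side is then zero. Otherwise use $pS/(1+pS)$ together with $\mathfrak m\le(2\pi)^{-d}S\,d\xi$. In both cases, $\limsup_jh_j^d\ell_j^>(x)\le\ell_\infty(x)$.

The choice $\alpha=0$ shows that $h_j^d\ell_j^>\le c\delta^{-2\nu}$ everywhere. The reverse Fatou lemma, (11) and (12) now prove (i), on letting $\delta\to0$.

*Lower bound.* Under Assumption 2, $|\Delta_j(x,u)|\ge\gamma|u|$, so $A$ is injective. Let $\ell_j$ be the leverage score of the full kernel. For real nonzero $G\in C_c^\infty(\mathbb R^q)$, use $g=G((\cdot-\varphi_j(x))/h_j)$ in (N2):

$$
h_j^d\ell_j(x)\ge\frac{G(0)^2}{\int G(\Delta_j(x,u))^2p(x+h_ju)\,du+(2\pi)^{-q}\int(h_j^2+|\omega|^2)^s|\widehat G|^2d\omega}.
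$$

The first integrand is supported in a bounded set independent of $j$. Hence

$$
\liminf_jh_j^d\ell_j(x)\ge\frac{G(0)^2}{p\int G(Au)^2du+(2\pi)^{-q}\int|\omega|^{2s}|\widehat G|^2d\omega}.
$$

Point evaluation and restriction to $L^2(\operatorname{ran}A)$ are continuous on $H^s(\mathbb R^q)$. The inequality thus extends to every real nonzero $G\in H^s(\mathbb R^q)$.

Take $\widehat G(\omega)=|\omega|^{-2s}\beta(A^\top\omega)$, where $\beta=\mathbf 1_U/(1+pS)$ and $U=\{a^{-1}\le|\xi|\le a\}$ with $a>1$. This $G$ belongs to $H^s$, and $u\mapsto G(Au)$ has Fourier transform $\beta S$. Both $G(0)$ and the denominator then equal $(2\pi)^{-d}\int_US/(1+pS)\,d\xi$. Letting $a\to\infty$ gives $\liminf_jh_j^d\ell_j(x)\ge\ell_\infty(x)$. Fatou's lemma, (11) and part (i) prove the first limit in (ii).

*The remaining limits.* We use the Hardy–Littlewood–Karamata Tauberian argument. Let $\mathfrak n_j$ place mass $t_j^\theta v/(1+v)$ at $v=\lambda/t_j$, for each eigenvalue $\lambda$ of $\mathbf T_{\varphi_j}$. The uniform limit just proved gives, for every $a>0$,

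$$
\int\frac{1+v}{a+v}\,d\mathfrak n_j=t_j^\theta\mathcal N(\mathbf T_{\varphi_j},at_j)\longrightarrow c_\theta\mathcal A_\infty a^{-\theta}=\int\frac{1+v}{a+v}\,d\mathfrak n,
$$

where $d\mathfrak n=\mathcal A_\infty\theta v^{-\theta}(1+v)^{-1}dv$. The case $a=1$ bounds the total masses. By partial fractions and the Stone–Weierstrass theorem, these test functions span a dense subspace of $C[0,\infty]$. Hence $\mathfrak n_j\to\mathfrak n$ weakly on $[0,\infty]$.

Integrating $(1+v)v^{-1}w_1(v)^i$ for $i=1,2$ gives the limits

$$
\mathcal A_\infty\theta\int_1^\infty v^{-1-\theta}(1-v^{-1/2})^i\,dv,
$$

which are the stated values.

*Continuity.* Suppose that $\operatorname{dist}(\varphi_j,\varphi_j')\to0$. The quantity $\|k_z-k_{z'}\|$ is a continuous function of $z-z'$ that vanishes only at zero, and the maps are uniformly bounded on $\mathcal X$. Thus $\varphi_j-\varphi_j'\to0$ uniformly on $\mathcal X$. Along any subsequence where both Jacobians converge in $L^1_{\rm loc}$ and a.e., their limits agree a.e. on $\mathcal X$. Dominated convergence gives $\mathcal A(\varphi_j)-\mathcal A(\varphi_j')\to0$. □

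**Lemma C4** (sampling). *For $\delta\in(0,1/2]$ there is $c=c(\delta,\kappa,\mathbf M)>0$ with the following property. For each $\varphi$ and $t\in(0,1]$, with probability at least $1-c^{-1}t^{-1}e^{-cnt}$, the operators $\mathbf T=\mathbf T_{\varphi,P}$ and $\widehat{\mathbf T}=\mathbf T_{\varphi,P_n}$ satisfy*

$$
(1-\delta)(\mathbf T+t)\preceq\widehat{\mathbf T}+t\preceq(1+\delta)(\mathbf T+t),\qquad
|\mathcal N(\widehat{\mathbf T},t)-\mathcal N(\mathbf T,t)|\le4\delta\big(m+\mathcal N(\mathbf T,t)\big).
$$

*Proof.* This is the standard relative concentration argument for kernel covariance operators. In block $a$ of (2), put

$$
z_i=\sqrt{\mu_a}\,(\mu_aT_{\varphi,P}+t)^{-1/2}k_{\varphi(X_i)},\qquad\Sigma=\mathbb E\,z_i\otimes z_i\preceq I.
$$

Then $\|z_i\|^2\le U:=\max\{1,\kappa\|\mathbf M\|\}/t$. Apply (E2) to $Z_i=z_i\otimes z_i-\Sigma$ with $V=nU(\Sigma+e\otimes e)$, where $e$ is a unit vector. Since $nU\le\|V\|\le2nU$,

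$$
\Pr\Big(\big\|\tfrac1n\textstyle\sum_iZ_i\big\|>\delta\Big)\le8(U+1)e^{-n\delta^2/(5U)}.
$$

The condition on $x$ in (E2) holds if $n\delta^2\ge4U$, and the bound is trivial otherwise. To work in infinite dimension, apply (E2) to increasing finite-dimensional compressions containing $e$ and pass to the limit. A union bound over the blocks gives the operator inequalities.

The scalar Bernstein inequality gives

$$
\Big|\frac1n\sum_i\|z_i\|^2-\operatorname{Tr}\Sigma\Big|\le\delta(1+\operatorname{Tr}\Sigma),
$$

except with probability $2e^{-n\delta^2/(3U)}$. Summing over the blocks shows that $Y:=\operatorname{Tr}\big(\widehat{\mathbf T}(\mathbf T+t)^{-1}\big)$ is within $\delta(m+\mathcal N(\mathbf T,t))$ of $\mathcal N(\mathbf T,t)$. The operator inequalities place $\mathcal N(\widehat{\mathbf T},t)$ between $Y/(1+\delta)$ and $Y/(1-\delta)$, which proves the second claim. □
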